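# Statistical and Computational Limits of Learning Cross-Firm Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much return history is needed to learn which firms should attend to which. We study a conditional factor model in which an unknown index of $P$ characteristics sorts $N$ firms into small peer groups, and news about a firm's peers creates mispricing of size $\kappa$. With unlimited computation, the number of dates required is of order $P\log N/(\kappa^2N)$, so one wide cross section is enough. We then prove that low-degree methods gain nothing from this breadth. With fewer than $cP/\kappa^2$ dates, no statistic that is arbitrary in returns and polynomial of degree up to $c\min(P,\sqrt N)$ in the characteristics separates the economy from one whose links are unrelated to those characteristics. This holds however large $N$ is, and linear attention attains the bound. Under the low-degree hypothesis, the barrier extends to all polynomial-time forecasts. Conversely, a polynomial-time procedure that gradually sharpens its attention recovers almost all of the mispricing from order $P/\kappa^2+\log^3N$ dates. Finally, when the index also determines exposure to a pervasive factor, order $\log^3N$ dates suffice in a wide cross section.

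**Keywords:** Asset pricing; Cross-firm attention; Statistical–computational gap; Low-degree polynomials.

## 1. Introduction

Return panels are wide and short: they contain thousands of firms but only a few hundred months. Since Ross (1976), asset pricing has relied on this breadth to diversify risk and reveal pricing errors. An important question for any pricing model is therefore whether additional firms can take the place of additional history.

When prices depend on each firm's own characteristics, they can. Kelly et al. (2019) pool firms through characteristic-based loadings. Fan et al. (2016) and Chen et al. (2023) obtain consistent estimates with a fixed number of dates, and Fan et al. (2022) fit neural networks to individual cross sections.

However, returns also respond to news about related firms (Cohen and Frazzini, 2008; Menzly and Ozbas, 2010). Kelly et al. (2023) and Avramov and He (2026) build portfolios from such cross-predictability, while Kelly et al. (2025) use attention to share information across assets. Fu et al. (2026) embed attention in a conditional factor model and learn mispricing and risk compensation separately. A central premise of their conditional asset pricing transformer is that links among firms can be discovered from characteristics, with no network supplied. Their guarantees concern an exact least squares minimizer, confine the joint characteristic matrix to a low-dimensional manifold, and improve with $T$ but not with $N$. It remains open whether, for learning the links, a cross section counts as $N$ observations or as one.

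Existing learning theory does not settle this question. Zucker et al. (2025, 2026) derive statistical rates for attention-style interactions. Chen and Li (2024) give an algorithm for multi-head attention, with hardness results driven by a growing number of heads. Closest to our setting, Arnaboldi et al. (2025) study sequence single-index models and find that sharing weights across tokens can accelerate gradient descent by a factor that grows with the sequence length. Computational gaps for ordinary index models arise when low-order harmonic coefficients vanish (Damian et al., 2024; Latourelle-Vigeant and Misiakiewicz, 2026). The mechanism in this paper is different. The second-order coefficient is nonzero, but all low-order coefficients stay bounded while the information in a cross section grows with $N$.

We find that a cross section counts as $N$ observations statistically and as one observation for low-degree methods. Four results make this precise.

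First, we identify the statistical threshold $T\asymp P\log N/(\kappa^2N)$. The characteristic matrix has full-dimensional support, so no manifold condition is involved.

Second, and most importantly, we prove a barrier at $T\asymp P/\kappa^2$ that does not move with $N$. It covers a single attention head as well as multilayer networks over the peer groups. Below the barrier, no polynomial statistic of degree up to $c\min(P,\sqrt N)$ improves on linear attention by more than a constant factor. To our knowledge, this is the first result showing that arbitrarily many tokens fail to lower the low-degree sample complexity of an attention model that is statistically learnable from one sequence.

Third, we reach this barrier in polynomial time. The procedure starts from linear attention and narrows its bandwidth in stages, without estimating the latent factors.

Fourth, we show that risk exposure can remove the barrier. If the index that defines peers also drives a factor loading, breadth becomes useful again.

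These results add a computational limit of arbitrage to the statistical limit of Da et al. (2024), in the spirit of Arora et al. (2011) and Hasanhodzic et al. (2011). The lower bounds for polynomials are unconditional. Their extension to every efficient algorithm rests on a conjecture, which we state separately.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. The Model and Methodology

This section specifies an economy in which characteristics determine links among firms, expresses those links as attention, and describes the estimator.

### 2.1 Conditional Factor Model

Let $y_t\in\mathbb R^N$ be the excess returns at dates $t=1,\dots,T$. We date characteristics by the return that they precede. The matrix $X_t\in\mathbb R^{N\times P}$ has rows $x_{it}^\top$, and $s_t\in\{-1,1\}^N$ records firm-level news. Returns satisfy

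$$y_t=a_\theta(X_t,s_t)+e_t,\qquad e_t=\beta_t(\lambda_t+\zeta_t)+u_t. \tag{1}$$

Here $\beta_t\in\mathbb R^{N\times K}$ contains factor loadings, $\lambda_t$ risk premia, $\zeta_t$ factor innovations, and $u_t$ idiosyncratic errors. Loadings and premia may depend on further characteristics. We omit $t$ when discussing one date.

An unknown unit vector $\theta\in\mathbb R^P$ defines the index $z_i=\theta^\top x_i$. Firms are sorted into $M$ quantile groups with labels $\ell_i=\ell(z_i)$, where $\ell(z)=\lceil M\Phi(z)\rceil$ and $\Phi$ is the standard normal distribution function. Let $d_i$ be the number of other firms with label $\ell_i$. We set

$$(S_\theta)_{ij}=\frac{\mathbf 1\{\ell_i=\ell_j,\ i\ne j\}}{\max(d_i,1)},\qquad a_\theta=\kappa S_\theta s,\qquad 0<\kappa\le1. \tag{2}$$

Thus each return responds to the average news of the firm's peers.

If $\Pi$ projects onto the columns of $\beta$, the decomposition of Fu et al. (2026) is $g_\alpha=(I-\Pi)a_\theta$ and $g_{\rm risk}=\Pi a_\theta+\beta\lambda$. Under the assumptions below, $\mathbb E\|\Pi a_\theta\|^2\le\kappa^2K$, whereas $\mathbb E\|a_\theta\|^2\asymp\kappa^2N$. Hence $a_\theta$ is conditional mispricing up to a fraction $O(K/N)$. Moreover, $\mathbb E(a_{\theta,i}\mid x_i,s_i)=0$, so a model based on own characteristics captures none of it.

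We evaluate a forecast rule $\hat a$ on a fresh date by

$$\mathcal L(\hat a)=\frac{\mathbb E\|\hat a(X,s)-a_\theta(X,s)\|^2}{\mathbb E\|a_\theta(X,s)\|^2},$$

holding the training sample fixed. The zero forecast has loss one. We treat $M$ and $\kappa$ as known, although our estimators of $\theta$ do not use $\kappa$.

### 2.2 Attention Pricing Functions

Take the one-hot code of $\ell_i$ as both query and key. Softmax attention at inverse temperature $b\ge0$ then has weights

$$S^{(b)}_{ij}=\frac{\exp(b\,\mathbf 1\{\ell_i=\ell_j\})}{\sum_{k\ne i}\exp(b\,\mathbf 1\{\ell_i=\ell_k\})},\qquad j\neq i. \tag{3}$$

As $b\to\infty$, these weights converge to (2) for every firm that has a peer. Learning the network therefore amounts to learning the query–key direction $\theta$. Our main lower bound also covers networks that stack several heads of the form (2) or (3).

### 2.3 The Estimation Algorithm

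Let $\mathcal K(r)=re^{-r^2/2}$, and let $\delta_0$ be a small constant.

**S1. Clip the returns.** Set $\psi_{it}=\tanh(y_{it})$.

**S2. Fit linear attention.** On the first $T_\star=\lfloor T/2\rfloor$ dates, form

$$p_t=\frac{X_t^\top\psi_t}{\sqrt N},\qquad q_t=\frac{X_t^\top s_t}{\sqrt N},\qquad \hat\Gamma=\frac1{2T_\star}\sum_{t\le T_\star}(p_tq_t^\top+q_tp_t^\top).$$

Let $v_0$ be a unit eigenvector for the largest eigenvalue of $\hat\Gamma$.

**S3. Sharpen the attention.** For $k=0,1,\dots$, put $\delta_k=0.9^k\delta_0$ and $h_k=\delta_k^{4/5}$. While $\delta_k>M^{-9/8}$, take $T_k=\lfloor T/(4(k+1)^2)\rfloor$ unused dates from the second half of the sample. Let $G_k$ be the average over these dates of

$$G=\sum_{i\ne j}\psi_is_j\,\mathcal K\!\left(\frac{v_k^\top(x_i-x_j)}{h_k}\right)(I-v_kv_k^\top)x_i. \tag{4}$$

Let $v_{k+1}$ be the unit vector proportional to $v_k-\delta_kG_k/(4\|G_k\|)$, with $v_{k+1}=v_k$ if $G_k=0$.

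**S4. Forecast.** Let $\hat\theta$ be the last iterate, and use the rule $a_{\hat\theta}$.

The running time is polynomial in $N$, $T$ and $P$. Step S2 is a version of the principal portfolios of Kelly et al. (2023) for characteristic-managed portfolios. Alternating between a direction estimate and a smaller bandwidth, as in S3, goes back to Hristache et al. (2001).

## 3. Theory

We first give the statistical threshold, then the computational barrier, and then the guarantees for the algorithm. Throughout, $P\ge2$ and the mean group size $n=N/M$ is a fixed positive integer. The constants $c,C>0$ depend only on $n$ and on the constants $\sigma$ and $L$ below, and $N$ exceeds a constant of the same kind.

**Assumption 1 (Characteristics).** The $x_{it}$ are i.i.d. $N(0,I_P)$. The $s_{it}$ are i.i.d. uniform signs, independent of the $x_{it}$.

**Assumption 2 (Return Shocks).** The vectors $e_t$ are i.i.d. over time and satisfy $\mathbb E\|e_t\|^2\le\sigma^2N$. They and the further characteristics are independent of all the $X_t$ and $s_t$.

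Assumption 2 permits pervasive factors, nonzero premia, heavy tails, and arbitrary dependence across firms. Its substantive restriction is that the linking characteristics do not drive the loadings. Theorem 4 examines the opposite case.

**Assumption 3 (Gaussian Errors).** The $u_t$ are i.i.d. $N(0,I_N)$ and independent of all characteristics and factor variables.

### 3.1 The Statistical Threshold

**Theorem 1 (Statistical Sample Size).** *Suppose that Assumptions 1 and 2 hold.*

*(i) There is an estimator $\tilde\theta$, computed by exhaustive search, such that for every $\theta$,*

$$\mathbb E\,\mathcal L(a_{\tilde\theta})\le C\sqrt{\frac{P\log N}{\kappa^2NT}}+CN^{-2/3}.$$

*(ii) If Assumption 3 also holds, every estimated forecast rule satisfies*

$$\sup_\theta\mathbb E\,\mathcal L(\hat a)\ge1-C\,\frac{\kappa^2NT}{P\log N}-\frac C{\log N}.$$

Theorem 1 shows that firms and dates are interchangeable, up to a logarithm, when computation is free. In particular, a single date suffices once $\kappa^2N/\log N$ is large relative to $P$.

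### 3.2 The Computational Barrier

The barrier holds for the following larger class of economies.

**Assumption 4 (Anonymous Groups and Bounded Influence).** The $X_t$ are as in Assumption 1, and

$$y_t=A(\ell_t,V_t)+u_t,$$

where $\ell_t\in\{1,\dots,M\}^N$ is the vector of labels. The $V_t$ are i.i.d. random elements, the $u_t$ are i.i.d. standard normal vectors, and the sequences $X$, $V$ and $u$ are independent. The function $A$ is unchanged when the $M$ group names are permuted, and

$$\|A(\ell,V)-A(\ell',V)\|^2\le L\kappa^2\,\#\{i:\ell_i\ne\ell'_i\}.$$

The variable $V_t$ may contain news, other characteristics, and the realized factors. The last condition says that $A$ is Lipschitz in Frobenius norm as a function of the one-hot codes. By Lemma A.1, model (1) under Assumptions 1–3 is covered with $L=12$.

The class also contains $\kappa$ times any fixed-depth network built from heads (2) or (3), bounded values, and Lipschitz token-wise layers. Indeed, moving one firm changes the output of each head by $O(1)$ in $\|\cdot\|_1$. Since the attention matrices have column sums at most two, this bound passes through the layers.

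Write $W_t=(y_t,V_t)$ and $W=(W_1,\dots,W_T)$. Let $\mathbb P$ be the law of the sample when $\theta$ is uniform on the sphere. Under $\mathbb Q$, the variables $X_1,\dots,X_T$ and $W$ have the same laws as under $\mathbb P$, but the former are independent of the latter. Thus $\mathbb Q$ describes an economy with equally strong peer effects whose groups are unrelated to $X$.

Let $\mathcal P_D$ be the set of polynomials of degree at most $D$ in the entries of $X_1,\dots,X_T$, with coefficients that are arbitrary square-integrable functions of $W$. Any preprocessing of returns and news is therefore allowed.

**Theorem 2 (Breadth Does Not Help Low-Degree Methods).** *Suppose that Assumption 4 holds.*

*(i) If $\kappa^2T\le cP$ and $D\le c\min(P,\sqrt N)$, then every $F\in\mathcal P_D$ satisfies*

$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le C\,\frac{\kappa^2T}P\operatorname{Var}_{\mathbb Q}F. \tag{5}$$

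*(ii) In model (1) under Assumptions 1–3, the linear attention statistic $F=\sum_t\sum_{i\ne j}\psi_{it}s_{jt}x_{it}^\top x_{jt}$ satisfies the reverse inequality, with $c$ in place of $C$.*

*(iii) If $1\le D\le c\sqrt N$, then every $P\times P$ matrix $F$ with entries in $\mathcal P_D$ satisfies*

$$\big(\mathbb E_{\mathbb P}\langle F,\theta\theta^\top-I/P\rangle\big)^2\le C\,\frac{D^2(D+\kappa^2T)}P\,\mathbb E_{\mathbb P}\|F\|_F^2.$$

The number of firms is absent from these bounds. For example, let $\kappa$ be constant, $N=P^{10}$ and $T=o(P)$. One date identifies almost all of the mispricing. Yet no polynomial of degree $cP$ has a nonvanishing standardized mean difference between $\mathbb P$ and $\mathbb Q$.

Part (iii) gives the corresponding statement for estimation. When $T\le P^{1-\epsilon}$, no polynomial of degree $o(P^{\epsilon/3})$ is asymptotically correlated with the query–key matrix.

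The proof rests on two observations. Fixing the labels of $k$ firms changes the law of returns by an amount that does not depend on $N$. By anonymity, this change matters only when each of the $k$ firms shares a group with another of them, an event whose probability scales as $N^{-k/2}$. The square of that probability cancels the $N^k$ ways to choose the firms.

The low-degree framework is due to Hopkins (2018) and Kunisky et al. (2022), and to Schramm and Wein (2022) for estimation. Expanding in the covariates conditional on the responses follows Damian et al. (2024). Han and Niles-Weed (2024) establish a related dimension-free bound for permutation mixtures. Part (iii) uses approximate orthogonality under $\mathbb P$, an idea also developed by Carpentier et al. (2025).

Assumption 4 does not restrict the dimension of $y_t$. A date may therefore represent $R$ months during which $X$ is frozen, with $\kappa^2$ replaced by $R\kappa^2$. As long as $R\kappa^2\le1$, the barrier remains at order $P/\kappa^2$ months.

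### 3.3 Efficient Recovery and the Role of Risk

**Theorem 3 (Polynomial-Time Recovery).** *Suppose that Assumptions 1 and 2 hold, and that $\delta_0$ is a sufficiently small constant depending on $n$ and $\sigma$. For every $\theta$, the output of S1–S4 satisfies $\mathcal L(a_{\hat\theta})\le CN^{-1/12}$ with probability at least*

$$1-C\sqrt{\frac P{\kappa^2T}}-C\,\frac{\log^3N}T.$$

When $P/\kappa^2\ge\log^3N$, Theorems 2 and 3 match up to a constant factor. A useful forecast requires $\theta$ to an accuracy of about $1/N$, but only the first rough estimate is expensive. The cost in dates of the later stages declines geometrically, apart from the logarithmic term. Another source for that first estimate can therefore remove the barrier.

**Theorem 4 (Links That Carry Risk).** *Let $y_t=a_\theta(X_t,s_t)+X_t\theta f_t+e_t$, and suppose that Assumptions 1 and 2 hold. Suppose that the pairs $(e_t,f_t)$ are i.i.d. and independent of all the $X_t$ and $s_t$. Let $f_t$ have a fixed law with $\mathbb Ef_t^2\le\sigma^2$ and no atom at zero.*

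*Replace S2 by $v_0=p_1/\|p_1\|$, and take $\delta_0=N^{-2/5}$. If $N\ge(P/\kappa^2)^7$, $N\to\infty$ and $T/\log^3N\to\infty$, then $\mathcal L(a_{\hat\theta})\le CN^{-1/12}$ with probability tending to one.*

The mispricing is the same in Theorems 3 and 4. The difference is that factor returns now reveal the relevant index. This gives a computational reason to estimate the factor structure before fitting a mispricing network. We have not optimized the exponent seven.

Finally, we connect the barrier to return prediction.

**Corollary 5 (Forecasting Implies Detection).** *Suppose that Assumptions 1 and 3 hold, with $e_t=u_t$ and $\kappa^2N\ge1$. Let $\eta\in(0,1)$ and $N\ge C/\eta^2$. Suppose that an algorithm uses $T$ dates to produce a rule with $\mathcal L(\hat a)\le1-\eta$, with $\mathbb P$-probability at least $1-\epsilon$. Then evaluating this rule on $T'$ further dates gives a test of $\mathbb P$ against $\mathbb Q$ whose error probabilities sum to at most $\epsilon+C/(\eta^2T')$.*

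For this problem, the *low-degree hypothesis* is the following statement. Let $N$ and $T$ grow at most polynomially in $P$. If $(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2/\operatorname{Var}_{\mathbb Q}F$ stays bounded over $\mathcal P_D$ for $D$ equal to a positive power of $P$, then no polynomial-time test has vanishing errors.

This hypothesis is unproved, and some general formulations of it have counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025). If it holds here, Theorem 2 and Corollary 5 apply to every efficient learner, including a transformer trained for polynomially many gradient steps. For $N\ge P$ and $T\le cP/\kappa^2$, no such learner captures a fixed share of the mispricing with probability tending to one.

## 4. Conclusion

This paper separates the information in a wide cross section from the information that low-degree methods can use. For peer links defined by an unknown characteristic index, the statistical threshold falls almost in proportion to $1/N$. The low-degree threshold stays at $P/\kappa^2$ dates, and an efficient algorithm attains it up to a polylogarithmic term. Exposure to a pervasive factor along the same index removes the gap.

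The analysis is theoretical and the economy is stylized. The lower bound uses Gaussian characteristics, groups of bounded mean size, and symmetry among the group names. It does not cover attention that decays smoothly with distance in the index, or links that persist for much longer than $\kappa^{-2}$ dates. Determining the thresholds in those settings is a natural next step.

## Appendix. Proofs

We use the following standard results.

- **Efron–Stein inequality.** If $G$ is a function of independent variables and $G^{(k)}$ does not depend on the $k$th, then $\operatorname{Var}G\le\sum_k\mathbb E(G-G^{(k)})^2$.
- **Bounded differences.** If changing the $k$th variable changes $G$ by at most $b_k$, then $G-\mathbb EG$ is sub-Gaussian with variance proxy $\sum_kb_k^2/4$. For both inequalities, see Boucheron et al. (2013).
- **Hypercontractivity.** A polynomial of degree at most $j$ in standard normal variables satisfies $\|F\|_p\le(p-1)^{j/2}\|F\|_2$ for $p\ge2$ (Janson, 1997).
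- **Partition lattice.** Write $\pi\le\rho$ if the set partition $\pi$ refines $\rho$. The Möbius function satisfies $|\mathrm{Mob}(\pi,\rho)|=\prod_{B\in\rho}(l_B-1)!$, where $l_B$ counts the blocks of $\pi$ inside $B$ (Stanley, 2012).

### A.1 Peer Averages

Given $x_i$, the count $d_i$ is binomial with parameters $N-1$ and $1/M$. Hence $d_i$ and $(S_\theta s)_i$ are each independent of $x_i$, and $\Pr(d_i=1)\ge c$.

**Lemma A.1.**

*(i) We have $\|Ss\|_\infty\le1$ and $\|S\|_{\rm op}\le1$. Deleting firm $k$ changes $(Ss)_i$ by at most $2S_{ik}$ for $i\neq k$. Changing the label and news of one firm changes $Ss$ by at most $6$ in $\|\cdot\|_1$.*

*(ii) The quantity $\bar q=\mathbb E\|S_\theta s\|^2$ does not depend on $\theta$, and $c_0N\le\bar q\le N$ for a constant $c_0>0$.*

*(iii) For unit $v$, $a_{-v}=a_v$ almost surely, and $\mathcal L(a_v)\le C(M\|v-\theta\|)^{2/3}$.*

*(iv) The $M-2$ bounded intervals on which $\ell(\cdot)$ is constant have total length at most $2\sqrt{2\log M}$. Moreover, $\mathbb E(|z_1-z_2|\mid\ell_1=\ell_2)\le C\sqrt{\log M}/M$.*

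*Proof.* (i) The matrix $S$ is symmetric and nonnegative, with row sums at most one. Removing one term from an average of $d$ signs changes it by at most $2/d$. Deleting a firm and reinserting it therefore cost at most $2$ each, and the firm's own coordinate changes by at most $2$.

(ii) We have $\bar q=N\,\mathbb E[\mathbf 1\{d_1\ge1\}/\max(d_1,1)]$.

(iii) Changing the sign of $v$ only renames the groups. By (i), $\|S_vs-S_\theta s\|^2$ is at most $12$ times the number of firms whose labels differ. If a firm's labels differ, then either $\Phi(\theta^\top x)$ is within $r$ of a multiple of $1/M$, or $|(v-\theta)^\top x|>r$. This has probability at most $2Mr+\|v-\theta\|^2/r^2$. Take $r^3=\|v-\theta\|^2/M$ and use (ii).

(iv) The first claim follows from $\Phi^{-1}(1-1/M)\le\sqrt{2\log M}$. Given $\ell_1=\ell_2$, each interval has probability $1/M$. On the two unbounded intervals, the conditional mean of $|z_1-z_2|$ is at most $2$. ∎

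### A.2 Proof of Theorem 1

*Part (i).* Take an $M^{-2}$-net of the sphere with at most $(3M^2)^P$ points. Let $\tilde\theta$ maximize over the net

$$Q(v)=\sum_ty_t^\top S_{v,t}s_t=\kappa\sum_t\langle S_{\theta,t}s_t,S_{v,t}s_t\rangle+\sum_te_t^\top S_{v,t}s_t .$$

By Lemma A.1(ii), $\mathbb EQ(v)=\kappa T\bar q\,\{1-\mathcal L(a_v)/2\}$.

The first term has differences bounded by $12\kappa$ in the $NT$ independent pairs $(x_{it},s_{it})$. Given all $X_t$ and $e_t$, the second is centered and sub-Gaussian with variance proxy $\sum_t\|e_t\|^2$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\max_v|Q(v)-\mathbb EQ(v)|\le C\sqrt{NTP\log N}.$$

The net contains a point with loss at most $CM^{-2/3}$, by Lemma A.1(iii). Comparing $\tilde\theta$ with this point proves the claim.

*Part (ii).* Let $\theta$ be uniform, and let $\theta'$ be a further draw from its posterior. The Bayes rule is the posterior mean of $a_\theta$. Its risk is $1-\mathbb E\operatorname{tr}(S_\theta S_{\theta'})/\bar q$, where the matrices are evaluated on a fresh date.

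Let $\omega$ be the angle between $\theta$ and $\theta'$. The trace is at most $N$, and it is at most the number of ordered pairs that share a group under both directions. Suppose that $\sin\omega\ge M^{-1/4}$.

The event $\ell_1=\ell_2$ has probability $1/M$ and is independent of $x_1$. Given $x_1$ and $z_2$, the variable $\theta'^\top x_2$ has density at most $M^{1/4}$. By Lemma A.1(iv), at most $C\sqrt{M\log M}$ intervals are longer than $M^{-1/2}$. Thus, given $\ell_1=\ell_2$, the two firms also share a group under $\theta'$ with probability at most $CM^{-1/4}$. It follows that

$$\mathbb E\operatorname{tr}(S_\theta S_{\theta'})/\bar q\le CM^{-1/4}+C\Pr(\sin\omega<M^{-1/4}).$$

For independent uniform directions, $\sin^2\omega$ has the $\mathrm{Beta}((P-1)/2,1/2)$ law, which stochastically dominates $\mathrm{Beta}((P-1)/2,1)$. The last event would then have probability at most $M^{-(P-1)/4}$.

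Reveal the factor variables and compare with the model $a=0$. The mutual information between $\theta$ and the sample is then at most $T\,\mathbb E\|a_\theta\|^2/2\le\kappa^2NT/2$. Fano's inequality gives

$$\Pr(\sin\omega<M^{-1/4})\le\frac{\kappa^2NT/2+\log2}{(P-1)(\log M)/4},$$

which completes the proof. ∎

### A.3 Proof of Theorem 2

Let $H_j$ be the orthonormal Hermite polynomials, and write $H_\nu$ for their products indexed by a multi-index $\nu$. For one date, the joint law of $z=X\theta$ and $W_1$ does not depend on $\theta$. Define

$$\mu_\nu(W_1)=\mathbb E\{H_\nu(z)\mid W_1\},\qquad b_j=\sum_{\nu\in\mathbb N_0^N,\ |\nu|=j}\mathbb E\mu_\nu^2 .$$

Then $b_0=1$. The main step is a bound on $b_j$ that is uniform in $N$.

**Lemma A.2.** *Under Assumption 4, $b_j=0$ for odd $j$. For $1\le j\le\sqrt M$, we have $b_j\le\kappa^2B_0^j$, where $B_0=96e^{L+1}n$.*

*Proof.* Replacing $z$ by $-z$ renames the groups. Thus $(-z,W_1)$ and $(z,W_1)$ have the same law, and $\mu_\nu=0$ for odd $|\nu|$.

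Now fix $\nu$ with $|\nu|=j$ and support $I$ of size $k\ge1$.

*Step 1: the effect of fixing $k$ labels.* Consider the density of the law of $W_1$ given $\ell_I$ with respect to its unconditional law. By anonymity, it depends on $\ell_I$ only through the partition $\pi(\ell_I)$ of $I$ into sets of equal labels. Denote it by $r_\pi(W_1)$.

Draw $V$, the labels outside $I$, and independent uniform labels $\ell'_I$. Generating $y$ with $\ell_I$ gives the conditional law of $W_1$, and generating it with $\ell'_I$ gives the unconditional law. Given these draws, the two laws of $y$ are normal with identity covariance. Their means are at squared distance at most $L\kappa^2k$.

The $\chi^2$ divergence between $N(a,I)$ and $N(a',I)$ is $e^{\|a-a'\|^2}-1$, and marginalization cannot increase it. Since $\kappa\le1$,

$$\mathbb E(r_\pi-1)^2\le e^{L\kappa^2k}-1\le\kappa^2e^{Lk}. \tag{6}$$

*Step 2: expansion over partitions.* Given $\ell_I$, the variables $W_1$ and $z_I$ are independent. Bayes' rule and $\mathbb EH_\nu=0$ yield

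$$\mu_\nu(W_1)=\mathbb E_z\big[H_\nu(z)\{r_{\pi(\ell_I)}(W_1)-1\}\big],$$

where $\mathbb E_z$ integrates over an independent standard normal $z$.

By Möbius inversion, $r_\pi-1=\sum_{\rho\le\pi}\tilde r_\rho$, where $\tilde r_\rho=\sum_{\pi\le\rho}\mathrm{Mob}(\pi,\rho)(r_\pi-1)$. A set of size $l$ has at most $2^ll!$ ordered partitions. Hence (6) implies

$$\|\tilde r_\rho\|_2\le\kappa e^{Lk/2}2^k\prod_{B\in\rho}|B|!. \tag{7}$$

The event $\rho\le\pi(\ell_I)$ says that the labels are constant on each block of $\rho$. By independence of the $z_i$,

$$\mu_\nu=\sum_\rho\tilde r_\rho\prod_{B\in\rho}J_B,\qquad J_B=M^{-|B|}\sum_{g=1}^M\prod_{i\in B}\bar H_{\nu_i}(g), \tag{8}$$

where $\bar H_a(g)=\mathbb E\{H_a(z_1)\mid\ell_1=g\}$.

*Step 3: the block integrals.* If $B$ is a singleton, then $J_B=0$. In general, Jensen's inequality and hypercontractivity give

$$M^{-1}\sum_g\bar H_a(g)^2\le1,\qquad \max_g|\bar H_a(g)|\le M^{1/4}\|H_a\|_4\le M^{1/4}3^{a/2}.$$

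For $|B|\ge2$, apply Cauchy–Schwarz to two factors and the uniform bound to the others. This gives

$$|J_B|\le M^{-|B|/2}\,M^{-(|B|-2)/4}\,3^{\sum_{i\in B}\nu_i/2}.$$

Together with (7) and (8), we obtain

$$\|\mu_\nu\|_2\le\kappa e^{Lk/2}2^k3^{j/2}M^{-k/2}Z_k,\qquad Z_k=\sum_\rho\prod_{B\in\rho}|B|!\,M^{-(|B|-2)/4},$$

where the sum is over partitions of $I$ without singletons.

*Step 4: counting.* By the exponential formula, $Z_k/k!$ is the coefficient of $x^k$ in $\exp(\sum_{l\ge2}x^lM^{-(l-2)/4})$. All coefficients of this series are nonnegative. At $x=\sqrt k/2\le M^{1/4}/2$, the exponent is at most $2x^2=k/2$. Therefore

$$Z_k\le k!\,(2/\sqrt k)^ke^{k/2},\qquad Z_k^2\le(4e)^kk!.$$

At most $\binom{j-1}{k-1}N^k/k!$ multi-indices have total $j$ and support size $k$. Since $N/M=n$,

$$b_j\le\kappa^23^j\sum_{k=1}^j\binom{j-1}{k-1}(16e^{L+1}n)^k\le\kappa^2B_0^j.\qquad∎$$

*Part (i).* Let $\gamma=(\gamma_{it})$, with $\gamma_{it}\in\mathbb N_0^P$, index the Hermite basis for all the characteristics. Put $\Lambda_\gamma(W)=\mathbb E_{\mathbb P}\{H_\gamma(X)\mid W\}$.

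For a single standard normal row $x$ and $|\gamma_{it}|=a$,

$$\mathbb E\{H_{\gamma_{it}}(x)\mid\theta^\top x=z\}=(a!/\gamma_{it}!)^{1/2}\,\theta^{\gamma_{it}}H_a(z).$$

The dates are independent given $\theta$, and $\theta$ is independent of $W$. Writing $\nu_{it}=|\gamma_{it}|$, we have

$$\Lambda_\gamma=\mathbb E_\theta\Big[\prod_{i,t}(\nu_{it}!/\gamma_{it}!)^{1/2}\theta^{\gamma_{it}}\Big]\prod_t\mu_{\nu_t}(W_t). \tag{9}$$

Let $m$ be the inner product of two independent uniform unit vectors, and let $[x^j]$ extract a power series coefficient. Squaring (9) and applying the multinomial theorem gives

$$\varepsilon_j:=\sum_{|\gamma|=j}\mathbb E\Lambda_\gamma^2=\mathbb E(m^j)\;[x^j]\Big(\sum_lb_lx^l\Big)^T. \tag{10}$$

This vanishes for odd $j$. Put $\xi=\kappa^2T$. For $2\le2j\le\sqrt M$, Lemma A.2 and $\mathbb Em^{2j}\le(2j/P)^j$ imply

$$\varepsilon_{2j}\le\Big(\frac{2jB_0^2}P\Big)^j\sum_{l=1}^j\binom{j-1}{l-1}\frac{\xi^l}{l!}.$$

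For $1\le l\le j$, we have $\xi^l/l!\le e^j(\xi/j)\max(1,\xi/j)^{j-1}$. With $B_1=4eB_0^2$, it follows that

$$\varepsilon_{2j}\le\frac{B_1\xi}P\Big(\frac{B_1\max(j,\xi)}P\Big)^{j-1}. \tag{11}$$

Under the conditions of (i), summing this geometric bound gives $\sum_{j=1}^D\varepsilon_j\le C\xi/P$.

Now write $F=\sum_{|\gamma|\le D}F_\gamma(W)H_\gamma(X)$. Since $W$ has the same law under both measures,

$$\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F=\sum_{\gamma\ne0}\mathbb E(F_\gamma\Lambda_\gamma),\qquad \sum_{\gamma\ne0}\mathbb EF_\gamma^2\le\operatorname{Var}_{\mathbb Q}F.$$

The Cauchy–Schwarz inequality proves (5).

*Part (ii).* Under $\mathbb Q$, the statistic has mean zero and variance at most $2PTN^2$. Under $\mathbb P$, the components of the $x_i$ orthogonal to $\theta$ contribute nothing to the mean. The mean is therefore $TN\bar\gamma\ge c\kappa NT$, by (15) below.

*Part (iii).* Let $\Theta=\theta\theta^\top-I/P$ and $\eta=D^2(D+\xi)/P$. Since $\|\Theta\|_F\le1$, we may assume that $\eta$ is below a small constant.

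Fix $W$. Let $F_0$ be a scalar polynomial of degree at most $D$, and let norms refer to the Gaussian law of $X$. Put $U_j=\sum_{|\gamma|=j}\Lambda_\gamma H_\gamma$. Then

$$\mathbb E_{\mathbb P}(F_0^2\mid W)-\|F_0\|_2^2=\sum_{j=1}^{2D}\langle F_0^2,U_j\rangle.$$

Hölder's inequality and hypercontractivity give

$$|\langle F_0^2,U_j\rangle|\le\|F_0\|_{2+1/D}^2\,\|U_j\|_{2D+1}\le e\,\|F_0\|_2^2\,(2D)^{j/2}\|U_j\|_2.$$

Define $R(W)=\sum_{j=1}^{2D}(2D)^{j/2}\|U_j\|_2$. By (11) and Minkowski's inequality,

$$(\mathbb ER^2)^{1/2}\le\sum_{j=1}^D(4B_1\eta)^{j/2}\le C\sqrt\eta.$$

The event $\mathcal E=\{eR\le1/2\}$ thus has probability at least $1-C\eta$. Its complement contributes at most $(C\eta\,\mathbb E_{\mathbb P}\|F\|_F^2)^{1/2}$ to $|\mathbb E_{\mathbb P}\langle F,\Theta\rangle|$.

On $\mathcal E$, applying the preceding bounds to each entry gives $\sum_\gamma\|F_\gamma\|_F^2\le2\,\mathbb E_{\mathbb P}(\|F\|_F^2\mid W)$. Inserting $\Theta$ into (9) replaces $\mathbb Em^j$ in (10) by $\mathbb E\{(m^2-1/P)m^j\}$. This vanishes for odd $j$, and for even $j$ it is at most $(j+1)P^{-1}\mathbb Em^j$. Consequently,

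$$\sum_{|\gamma|\le D}\mathbb E\big\|\mathbb E_{\mathbb P}(\Theta H_\gamma\mid W)\big\|_F^2\le\frac{D+1}P\sum_{j=0}^D\varepsilon_j\le C\eta.$$

By Cauchy–Schwarz, the contribution of $\mathcal E$ obeys the same bound as that of its complement. ∎

### A.4 Analysis of the Sharpening Steps

To treat Theorems 3 and 4 together, write $y_i=a_{\theta,i}+\tilde e_i$ with $\tilde e_i=e_i+fz_i$. In Theorem 3, $f=0$. Let $\mathcal O=(e,f)$.

For $i\ne j$, averaging over $s_j$ alone and using the mean value theorem gives

$$\mathbb E_{s_j}(\psi_is_j)=\mathbf 1\{\ell_i=\ell_j\}\,w_{ij},\qquad \frac\kappa{d_i}\operatorname{sech}^2(|\tilde e_i|+1)\le w_{ij}\le\frac\kappa{d_i}, \tag{12}$$

where $w_{ij}$ is defined for pairs in the same group. It depends on $X$ only through $z$. The count $d_i$ is independent of $\tilde e_i$, and $\sum_i\mathbb E\tilde e_i^2\le CN$. Markov's inequality therefore gives

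$$\sum_{i\ne j}\mathbb E[\mathbf 1\{\ell_i=\ell_j\}w_{ij}]\ge c\kappa N. \tag{13}$$

Let $\psi_i^{(k)}$ be the clipped return of firm $i$ after firm $k$ is deleted. Lemma A.1(i) gives $|\psi_i-\psi_i^{(k)}|\le2S_{ik}$. By Cauchy–Schwarz, any numbers $\varphi_i$ satisfy

$$\sum_k\Big(\sum_{i\ne k}(\psi_i-\psi_i^{(k)})\varphi_i\Big)^2\le4\sum_i\varphi_i^2.$$

The Efron–Stein inequality then shows that, for any square-integrable function $\varphi$,

$$\operatorname{Var}\Big(\sum_i\psi_i\varphi(x_i)\,\Big|\,\mathcal O\Big)\le10N\,\mathbb E\varphi(x_1)^2. \tag{14}$$

These two bounds remain valid if one firm is removed from the economy.

**Lemma A.3.** *Let $M^{-9/8}<\delta\le\delta_0$, with $\delta_0$ sufficiently small. Let $v$ be a fixed unit vector at angle at most $\delta$ from $\theta$. One step of S3 with radius $\delta$, bandwidth $h=\delta^{4/5}$ and $T'$ dates returns a vector at angle at most $0.9\delta$ from $\theta$, except with probability at most*

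$$\frac C{T'}\Big(1+\frac{P\delta^{2/5}+N\delta^{16/5}\,\mathbb Ef^2}{\kappa^2}\Big).$$

*Proof.* Let $\omega$ be the initial angle. The step rotates $v$ by at most $\delta/4$, so we may assume that $\delta/2<\omega\le\delta$. Write

$$v=\cos\omega\,\theta+\sin\omega\,\theta_\perp,\qquad \tau=\sin\omega\,\theta-\cos\omega\,\theta_\perp,$$

where $\theta_\perp$ is a unit vector orthogonal to $\theta$. Then $\tau\perp v$ and $\theta=\cos\omega\,v+\sin\omega\,\tau$. Set

$$\xi_i=\tau^\top x_i,\qquad r_{ij}=v^\top(x_i-x_j)/h,\qquad \mathcal K_{ij}=\mathcal K(r_{ij}),\qquad U_i=\sum_{j\ne i}s_j\mathcal K_{ij}.$$

Given $x_j$, both $\mathbb E|\mathcal K_{ij}|$ and $\mathbb E\mathcal K_{ij}^2$ are at most $Ch$. The $\xi_i$ are independent of all the $r_{ij}$. Hence $\mathbb EU_i^2=\mathbb E\xi_i^2U_i^2\le CNh$.

*Components orthogonal to $v$ and $\tau$.* These components of the $x_i$ are independent of all $\psi_i$ and $U_i$. Their contribution to $G$ in (4) has mean zero and expected squared norm at most $CPN^2h$.

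*Mean along $\tau$.* Let $G_\tau=\tau^\top G=\sum_i\psi_i\xi_iU_i$. Use (12) and Gaussian integration by parts in $\theta_\perp^\top x_i$ to obtain

$$\mathbb E(G_\tau\mid\mathcal O)=\sin\omega\sum_{i\ne j}\mathbb E\Big[\mathbf 1\{\ell_i=\ell_j\}w_{ij}\Big(z_i\mathcal K_{ij}-\frac{\cos\omega}h\mathcal K'(r_{ij})\Big)\Big|\,\mathcal O\Big].$$

Since $w_{ij}\le\kappa$ and $\mathcal K,\mathcal K'$ are bounded, this is at most $C\kappa N\delta/h$ in absolute value.

Moreover, $|\mathcal K'(r)-1|\le C|r|$. By Lemma A.1(iv) and $h>M^{-9/10}$,

$$\mathbb E(|r_{ij}|\mid\ell_i=\ell_j)\le C\big(M^{-1/10}\sqrt{\log M}+\delta^{1/5}\big).$$

For small $\delta_0$ and large $N$, (13) therefore gives $\mathbb EG=-\bar\mu\tau$ with $\bar\mu\ge c\kappa N\delta/h$.

*Variance along $\tau$.* Deleting firm $k$ changes $G_\tau$ by

$$\psi_k\xi_kU_k+\sum_{i\ne k}(\psi_i-\psi_i^{(k)})\xi_iU_i+s_kY_k,\qquad Y_k=\sum_{i\ne k}\psi_i^{(k)}\mathcal K_{ik}\xi_i.$$

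The expected squares of the first two terms, summed over $k$, are at most $C\sum_i\mathbb E\xi_i^2U_i^2\le CN^2h$.

For the third term, condition on $x_k$ and $\mathcal O$. By (14) for the economy without $k$, the variance of $Y_k$ is at most $CNh$. The peer average of firm $i$ is independent of $x_i$, so $\mathbb E(\psi_i^{(k)}\mid x_i,x_k,\mathcal O)$ is an $|f|$-Lipschitz function of $z_i=\cos\omega\,v^\top x_i+\sin\omega\,\xi_i$. Its covariance with $\xi_i$, given $v^\top x_i$, is at most $|f|\delta$ in absolute value. The conditional mean of $Y_k$ is thus at most $CN|f|\delta h$ in absolute value.

Apply Efron–Stein given $\mathcal O$, and add the variance of $\mathbb E(G_\tau\mid\mathcal O)$. Including the orthogonal components, we find

$$\mathbb E\|G+\bar\mu\tau\|^2\le C\big(PN^2h+N^3\delta^2h^2\,\mathbb Ef^2+\kappa^2N^2\delta^2/h^2\big).$$

By Chebyshev's inequality, the average $\bar G$ over $T'$ dates satisfies $\|\bar G+\bar\mu\tau\|\le\bar\mu/20$, except with the stated probability.

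On this event, $-\bar G/\|\bar G\|$ is within $1/10$ of $\tau$. A step exactly along $\tau$ would leave an angle $\omega-\arctan(\delta/4)\le0.8\delta$. The actual iterate is within distance $\delta/40$ of that ideal iterate, which proves the lemma. ∎

Step S3 has $O(\log N)$ stages, each using fresh dates. We may assume that every $T_k\ge1$, since the following bound is otherwise trivial. Summing Lemma A.3 over the stages shows that, if $v_0$ is within angle $\delta_0$ of $\pm\theta$, the final angle is at most $M^{-9/8}$, except with probability at most

$$\frac CT\Big(\log^3N+\frac{P\delta_0^{2/5}+N\delta_0^{16/5}\,\mathbb Ef^2}{\kappa^2}\Big). \tag{$*$}$$

At that final accuracy, Lemma A.1(iii) gives $\mathcal L(a_{\hat\theta})\le CN^{-1/12}$.

### A.5 Proof of Theorem 3

It remains to analyze S2. We may assume that $\kappa^2T\ge P$. Decompose $p=p^0\theta+p^\perp$ and $q=q^0\theta+q^\perp$, with $p^\perp$ and $q^\perp$ orthogonal to $\theta$.

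The sign $s_i$ is independent of $(X,\psi_i)$, so terms with $i=j$ have mean zero. Here $w_{ij}$ depends on $z$ only through the labels. Thus (12) gives

$$\bar\gamma:=\mathbb E(p^0q^0)=\frac1N\sum_{i\ne j}\mathbb E\big[\mathbf 1\{\ell_i=\ell_j\}w_{ij}\bar H_1(\ell_i)^2\big]\ge c\kappa. \tag{15}$$

The inequality follows as in (13), because $d_i$, $e_i$ and $\ell_i$ are independent and $\mathbb E\bar H_1(\ell_i)^2\ge c$.

Next we bound the fourth moment of $p^0=N^{-1/2}\sum_iz_i\psi_i$. Pair each group $g$ with group $M+1-g$. Reversing the signs of all $z_i$ within one such pair preserves the law of $z$ and leaves every $\psi_i$ unchanged. We may therefore attach independent random signs to the pairs. Let $N_i$ be the number of firms in the pair containing firm $i$. The fourth moment bound for sums with random signs, followed by Cauchy–Schwarz, gives

$$\mathbb E(p^0)^4\le3\,\mathbb E\Big(N^{-1}\sum_iN_iz_i^2\Big)^2\le3\,\mathbb E(N_1^2z_1^4)\le C.$$

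Since $q^0$ is standard normal, $\operatorname{Var}(p^0q^0)\le C$.

Given $(z,s,e)$, the vectors $p^\perp$ and $q^\perp$ are jointly normal and centered. Their covariances are at most $I$, and their cross-covariance is $(\psi^\top s/N)(I-\theta\theta^\top)$. Consequently, $p^0q^\perp+q^0p^\perp$ has mean zero and expected squared norm at most $CP$.

Also, $\mathbb E(p^\perp q^{\perp\top})=0$, because $\mathbb E\psi^\top s=0$. For each unit $v$, the product $(v^\top p^\perp)(v^\top q^\perp)$ has bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net of the sphere control the average of this block (Vershynin, 2018). Combining the three blocks,

$$\mathbb E\|\hat\Gamma-\bar\gamma\theta\theta^\top\|_{\rm op}\le C\big(\sqrt{P/T}+P/T\big).$$

The Davis–Kahan inequality gives $\sin\angle(v_0,\theta)\le2\|\hat\Gamma-\bar\gamma\theta\theta^\top\|_{\rm op}/\bar\gamma$ (Yu et al., 2015). Hence $v_0$ is within angle $\delta_0$ of $\pm\theta$, except with probability at most $C\sqrt{P/(\kappa^2T)}$. Adding $(*)$ with $f=0$ completes the proof. ∎

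### A.6 Proof of Theorem 4

Let $\bar p=p_1/\sqrt N$. Its component orthogonal to $\theta$ has expected squared norm at most $P/N$. By (14), $\operatorname{Var}(\theta^\top\bar p\mid\mathcal O)\le10/N$. Since $a_{\theta,i}$ is independent of $z_i$, integration by parts gives

$$\mathbb E(\theta^\top\bar p\mid\mathcal O)=\frac fN\sum_i\mathbb E(\operatorname{sech}^2y_i\mid\mathcal O).$$

At least three quarters of the firms have $|e_i|\le2\|e\|/\sqrt N$. The absolute value of this conditional mean is therefore at least

$$c\,|f|\operatorname{sech}^2\big(1+|f|+2\|e\|/\sqrt N\big),$$

which is bounded away from zero in probability. The angle between $v_0$ and $\pm\theta$ is thus $O_p(\sqrt{P/N})=o_p(N^{-2/5})$.

With $\delta_0=N^{-2/5}$ and $P/\kappa^2\le N^{1/7}$, both $P\delta_0^{2/5}/\kappa^2$ and $N\delta_0^{16/5}/\kappa^2$ are at most one. The probability $(*)$ is then $O(\log^3N/T)$. ∎

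### A.7 Proof of Corollary 5

Clip the coordinates of $\hat a$ to $[-\kappa,\kappa]$, which cannot increase the loss. Condition on the training sample and, under $\mathbb P$, on $\theta$. On each further date, compute $Y=\hat a(X,s)^\top y/(\kappa^2N)$. Under both measures, these variables are i.i.d. with second moment at most $1+1/(\kappa^2N)\le2$.

Under $\mathbb P$, the inequality $\mathcal L(\hat a)\le1-\eta$ implies $2\,\mathbb E\hat a^\top a_\theta\ge\eta\,\mathbb E\|a_\theta\|^2$. Hence $\mathbb EY\ge c_0\eta/2$.

Under $\mathbb Q$, the groups are independent of $(X,s)$. Thus $\mathbb E(y_i\mid X,s)$ equals $\kappa\Pr(d_i\ge1)$ times the mean of the other $N-1$ signs. It follows that $\mathbb E\|\mathbb E(y\mid X,s)\|^2\le2\kappa^2$, and so $|\mathbb EY|\le\sqrt{2/N}\le c_0\eta/8$.

Reject $\mathbb Q$ when the average of $Y$ over the $T'$ dates exceeds $c_0\eta/4$. Chebyshev's inequality gives the stated error bound. ∎
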